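# The deterministic least squares complexity of separable Bregman divergence minimization under linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Young programming problem of Kas et al. [16] is a symmetric primal-dual form of separable Bregman divergence minimization, determined by a decreasing function $\varphi$. Mályusz and Varga [21] raised the question of how its complexity depends on $\varphi$. We answer it for deterministic methods that access the constraint matrix only through weighted least squares problems, all other computation being free. For every continuous, strictly decreasing $\varphi$ on an open interval whose graph is closed, we determine how many such problems are needed in the worst case to halve the duality gap, up to factors independent of the number $n$ of variables. If $\varphi$ is quasisymmetric, this number is $n^{\theta/(2+\theta)+o(1)}$, where $\theta<1$ is an explicit index of $\varphi$, and a new primal-dual algorithm attains it. For every other $\varphi$ it is of order $n$. We also show that the exponent $|p-2|/(2p+|p-2|)$ known for $\ell_p$-norm minimization cannot be improved in this model.

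## 1 Introduction

This paper classifies Young programming problems by the number of linear systems needed to solve them. The problem class goes back to Mályusz [20] and Kas et al. [16]. It is obtained from linear programming by replacing each complementarity condition with the requirement that $(x_j,z_j)$ lie on the graph of a decreasing function $\varphi$. Kas et al. solved it by the row action method of Bregman [6] and Censor [9]. Mályusz and Varga [21] proposed a primal-dual version of this method, and left open how the complexity of the problem varies with the inaccuracy function, that is, with $\varphi$.

A standard measure of complexity for such problems is the number of weighted least squares problems that have to be solved. We call each of them a *solve*. One solve suffices when $\varphi$ is affine. For general separable convex objectives in $n$ variables, interior point methods use $O(\sqrt n)$ solves, multiplied by the logarithm of quantities that depend on the data and the accuracy [23]. For linear programs Lee and Sidford [17] replaced $n$ by the rank. Recent results for general objectives can be found in [13] and [19].

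Better exponents are known for special objectives. The width reduction technique of Christiano et al. [11] and Chin et al. [10] gives low accuracy solutions of flow and regression problems in about $n^{1/3}$ solves. For $\ell_p$-norm minimization to high accuracy, Bubeck et al. [7] obtained the exponent $|1/2-1/p|$, and Adil et al. [3] improved it to $|p-2|/(2p+|p-2|)$. Jambulapati et al. [14] gave a version in terms of the rank, using Lewis weights. The exponent $1/3$ was extended to quasi-self-concordant losses in [2]. Lower bounds are known for the abstract ball and proximal oracles behind some of these methods [8], [1]. They concern general convex functions, so they do not exclude a better algorithm for a given separable objective.

Our main result, Theorem 3.3, gives upper and lower bounds that match up to constant factors for every continuous, strictly decreasing $\varphi$ on an open interval with closed graph. It concerns deterministic methods that learn about the constraint matrix only from solves, and it counts the solves needed to halve the duality gap from an arbitrary feasible pair. There are two cases.

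- If $\varphi$ is *quasisymmetric*, meaning that its increments on adjacent intervals of equal length are comparable, the number is $n^{\theta/(2+\theta)+o(1)}$. The index $\theta\in[0,1)$ measures how fast the slope of a chord can change with its size. The exponent is always below $1/3$, and every value in $[0,1/3)$ occurs.
- Otherwise the number is between $n/240$ and $n$. The hard instances are very badly scaled, so this does not conflict with the interior point bounds.

The upper bound needs no differentiability of $\varphi$, and it allows a different function in each coordinate. For example, it covers objectives in which powers above and below $2$ occur together. The lower bound implies that the exponent of [3] is optimal for deterministic methods in this model, even when the $p$-th power of the norm is only to be approximated within a factor less than $4/3$. To our knowledge neither the general upper bound nor this lower bound was known.

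Our algorithm is a Douglas–Rachford iteration [18] in which a coordinate is treated exactly once its accumulated residual becomes large. Charging exceptional steps to a potential is the idea of width reduction [11], and a related way of learning part of a matrix during a proximal method appears in [15]. The lower bounds use a resisting oracle in the tradition of Nemirovsky [22]. Both halves rely on the symmetric form of the duality gap from [16], which the next two sections recall.

## 2 Inaccuracy functions and quasisymmetry

By a *curve* we mean a continuous, strictly decreasing function $\varphi$ on an open interval whose graph $\Gamma_\varphi$ is closed in $\mathbb R^2$. Closedness means that $|\varphi|$ tends to infinity at each finite endpoint of the interval. The inverse $\psi=\varphi^{-1}$ is then a curve as well.

**Definition 2.1** (Inaccuracy function [16]). For $u$ in the domain and $v$ in the range of $\varphi$, let
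$$S_\varphi(u,v)=(u-\psi(v))v-\int_{\psi(v)}^u\varphi(t)\,dt .$$

This is the area enclosed by $\Gamma_\varphi$ and the two axis-parallel lines through $(u,v)$. It is nonnegative and vanishes exactly on $\Gamma_\varphi$. Its partial derivatives are $v-\varphi(u)$ and $u-\psi(v)$.

An *arc* is the part of $\Gamma_\varphi$ over a compact interval $[u,u']$ with $u<u'$. Its *width* is $u'-u$ and its *height* is $\varphi(u)-\varphi(u')$. Its *area* is height times width, and its *slope* is height divided by width.

**Definition 2.2** (Quasisymmetry [5]). A curve is *$K$-quasisymmetric*, $K\ge1$, if the heights of any two adjacent arcs of equal width have ratio at most $K$. It is *quasisymmetric* if this holds for some $K$.

**Definition 2.3** (Slope modulus). For $\rho\ge1$ let
$$\omega_\varphi(\rho)=\sup\left\{\frac{\operatorname{slope}(\gamma')}{\operatorname{slope}(\gamma)},\ \frac{\operatorname{slope}(\gamma)}{\operatorname{slope}(\gamma')}\ :\ \gamma\subseteq\gamma'\text{ arcs},\ \operatorname{area}(\gamma')\le\rho\operatorname{area}(\gamma)\right\}.$$

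Both the width and the height grow when an arc is enlarged, so $1\le\omega_\varphi(\rho)\le\rho$. Inserting an intermediate arc gives $\omega_\varphi(\rho\rho')\le\omega_\varphi(\rho)\omega_\varphi(\rho')$. Hence the nondecreasing function $\omega_\varphi$ is continuous, and by subadditivity the *index*
$$\theta=\lim_{\rho\to\infty}\frac{\ln\omega_\varphi(\rho)}{\ln\rho}\in[0,1]$$
exists. We denote by $T_\varphi(n)$ the unique solution $T\in[1,n^{1/3}]$ of
$$T^2=\omega_\varphi(n/T).\tag{1}$$
It satisfies $T_\varphi(n)=n^{\theta/(2+\theta)+o(1)}$.

**Lemma 2.1.** *If $\varphi$ is $K$-quasisymmetric, then it maps $\mathbb R$ onto $\mathbb R$, its index is less than $1$, and $\psi$ is quasisymmetric with a constant depending only on $K$.*

*Proof.* Near a finite endpoint of the domain, comparison with the adjacent arc would keep $\varphi$ bounded. So the domain is $\mathbb R$. Doubling the width of an arc towards one side multiplies its height by a factor between $1+1/K$ and $1+K$. So the range is $\mathbb R$ too.

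Let $\gamma\subseteq\gamma'$ have width ratio $w$ and height ratio $y$. We can cover $\gamma'$ by doubling $\gamma$ at most $\log_2w+2$ times, and we can stay inside $\gamma'$ for at least $\log_2w-2$ doublings. Therefore $y\le Cw^\beta$ and $w\le Cy^\beta$, with $C,\beta\ge1$ depending only on $K$. These inequalities give
$$\max\{y/w,\,w/y\}^{\beta+1}\le C^2(wy)^{\beta-1},$$
so $\theta\le(\beta-1)/(\beta+1)$. The case $y=2$ bounds the ratio of the widths of two adjacent arcs of equal height. □

## 3 Duality and complexity

Let $A\in\mathbb R^{m\times n}$ have full row rank. We denote its row space by $\mathcal L$ and its null space by $\mathcal L^\perp$.

**Problem 3.1** (Young programming). Let $\varphi_1,\dots,\varphi_n$ be curves, and let $\hat x_j$ belong to the domain and $\hat z_j$ to the range of $\varphi_j$. Find $\mathbf x$ and $\mathbf z$ such that
$$\mathbf x\in\hat{\mathbf x}+\mathcal L^\perp,\qquad \mathbf z\in\hat{\mathbf z}+\mathcal L,\tag{2}$$
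$$z_j=\varphi_j(x_j),\quad j=1,\dots,n.\tag{3}$$

Vectors that satisfy (2) and have their coordinates in these domains and ranges are called *feasible*. The *inaccuracy*, or duality gap, of a feasible pair is $\mathbf S(\mathbf x,\mathbf z)=\sum_jS_{\varphi_j}(x_j,z_j)$. The *primal problem* is to minimize the separable Bregman divergence $\mathbf S(\mathbf x,\hat{\mathbf z})$ over the feasible $\mathbf x$.

We shall work in *local coordinates*, in which $(\mathbf s,\mathbf t)$ stands for the pair $(\hat{\mathbf x}+\mathbf s,\hat{\mathbf z}-\mathbf t)$. The $j$-th curve becomes the graph of the increasing function $h_j(s)=\hat z_j-\varphi_j(\hat x_j+s)$. Put
$$G_j=S_{\varphi_j}(\hat x_j,\hat z_j),\qquad G=\sum_jG_j,\qquad f_j(s)=\int_0^sh_j,\qquad g_j(t)=\int_0^th_j^{-1},$$
and define the convex function
$$\Phi(\mathbf s,\mathbf t)=G+\sum_jf_j(s_j)+\sum_jg_j(t_j).$$

**Lemma 3.1.**

*(i) $\mathbf S(\hat{\mathbf x}+\mathbf s,\hat{\mathbf z}-\mathbf t)=\Phi(\mathbf s,\mathbf t)-\mathbf s^T\mathbf t$. Thus $\Phi(\mathbf s,\mathbf t)\ge\mathbf s^T\mathbf t$, with equality when $t_j=h_j(s_j)$ for all $j$, and $\Phi$ equals the inaccuracy on feasible pairs.*

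*(ii) If $t=h_j(s)$, then $st\ge-G_j$.*

*(iii) If $\mathbf x$, $\mathbf x'$ and $\mathbf z$ are feasible, then $\mathbf S(\mathbf x,\mathbf z)\ge\mathbf S(\mathbf x,\hat{\mathbf z})-\mathbf S(\mathbf x',\hat{\mathbf z})$.*

*Proof.* Comparing partial derivatives gives
$$S_{\varphi_j}(\hat x_j+s,\hat z_j-t)=G_j+f_j(s)+g_j(t)-st,$$
which proves (i). Taking $t=0$ or $s=0$ shows that $f_j,g_j\ge-G_j$. On the curve $st=G_j+f_j(s)+g_j(t)$, and (ii) follows. By (i), the two sides of (iii) differ by $\mathbf S(\mathbf x',\mathbf z)\ge0$. □

The next statement is the duality theorem of [16]. We include its short proof for the present class of curves.

**Theorem 3.2** (Duality theorem). *Problem 3.1 has a solution.*

*Proof.* Each $h_j$ takes both signs, so the closure of the convex function $\sum_jf_j(s_j)$ has bounded level sets. It therefore attains its minimum over $\mathcal L^\perp$. The origin is interior to its domain, and $h_j$ is unbounded at each finite endpoint, so the minimizer $\mathbf s$ is an interior point. The gradient $(h_j(s_j))_j$ then belongs to $\mathcal L$. □

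**Definition 3.1** (Solve). A *solve* receives a positive diagonal matrix $D$ and a vector $\mathbf b\in\mathbb R^n$. It returns the unique pair with
$$D\boldsymbol\xi+\boldsymbol\eta=\mathbf b,\qquad\boldsymbol\xi\in\mathcal L^\perp,\quad\boldsymbol\eta\in\mathcal L .$$

Here $\boldsymbol\xi$ minimizes $\frac12\boldsymbol\xi^TD\boldsymbol\xi-\mathbf b^T\boldsymbol\xi$ subject to $A\boldsymbol\xi=\mathbf 0$. Equivalently, $\boldsymbol\eta=A^T\mathbf y$ with $AD^{-1}A^T\mathbf y=AD^{-1}\mathbf b$.

**Definition 3.2** (Complexity of a curve). A *method* is a deterministic procedure that is given the curves, $n$, $m$, $\hat{\mathbf x}$ and $\hat{\mathbf z}$, and accesses $\mathcal L$ only through adaptively chosen solves. All its other computations are exact and free. Let $N_\varphi(n)$ be the least $N$ for which some method, on every instance with $\varphi_1=\dots=\varphi_n=\varphi$, makes at most $N$ solves and returns a feasible pair of inaccuracy at most $G/2$.

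The output is a new starting pair for the same problem. Hence $N_\varphi(n)\lceil\log_2(1/\epsilon)\rceil$ solves reduce the inaccuracy to $\epsilon G$.

**Theorem 3.3** (Classification theorem). *Let $\varphi$ be a curve and $n\ge2$.*

*(i) If $\varphi$ is $K$-quasisymmetric, then*
$$c_K\,T_\varphi(n)\le N_\varphi(n)\le C_K\,T_\varphi(n),$$
*with positive constants depending only on $K$. In particular $N_\varphi(n)=n^{\theta/(2+\theta)+o(1)}$, and $\theta/(2+\theta)<1/3$.*

*(ii) If $\varphi$ is not quasisymmetric, then $n/240\le N_\varphi(n)\le n$.*

The proof occupies Sections 4 and 5.

**Remark 3.1.** Replacing $\varphi(u)$ by $\beta\varphi(\alpha u+u_0)+v_0$, where $\alpha\beta>0$, is a change of variables that keeps $\mathcal L$ and multiplies all inaccuracies by one constant. It does not affect $K$, $\omega_\varphi$ or $N_\varphi$. We call it a *normalization*.

## 4 A new primal-dual algorithm

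In this section the curves may differ from each other. We assume that $G>0$ and that, for each $j$, at least one of $\varphi_j$ and $\varphi_j^{-1}$ is $K$-quasisymmetric. By Lemma 2.1 each $h_j$ maps $\mathbb R$ onto $\mathbb R$. Put
$$K_1=49K,\qquad T=\max_jT_{\varphi_j}(n),\qquad\Lambda=\min\left\{8K_1+7K_1^{2/3}n^{1/3},\ 8K_1^{3/2}T\right\}.\tag{4}$$

The algorithm uses a single matrix $D$, which we construct first. For $e>0$ the graph of $h_j$ meets the hyperbola $st=e$ in two points, $(s_+,t_+)$ and $(-s_-,-t_-)$, where $s_\pm,t_\pm>0$. Define the increasing functions
$$X_j(e)=\min\{s_+,s_-\},\qquad Z_j(e)=\min\{t_+,t_-\}.$$
Since $f_j(s)\le sh_j(s)$ and $g_j(t)\le th_j^{-1}(t)$, convexity gives
$$f_j(s)\le e\ \text{ for }|s|\le X_j(e),\qquad g_j(t)\le e\ \text{ for }|t|\le Z_j(e).\tag{5}$$

**Lemma 4.1.** *If $e,e'\ge G_j/8$ and $1/\rho\le e'/e\le\rho$, then*
$$\frac{ee'}{X_j(e)^2Z_j(e')^2}\le\min\left\{K_1^2\rho,\ K_1^3\,\omega_{\varphi_j}(\rho)\right\}.$$

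*Proof.* We omit the index $j$ from $h$, $X$ and $Z$. Let $\nu(e)=\max\{s_+/s_-,\,s_-/s_+\}$, and note that $s_+/s_-=t_-/t_+$. We claim that $\nu(e)\le K_1$.

The claim is unchanged by interchanging the axes or by reflecting in the origin. So we may assume that $h$ itself satisfies the $K$-quasisymmetry condition and that $s_+>3s_-$. Lemma 3.1(ii) gives
$$h(s_+/3)\ge-24e/s_+=-24t_+ .$$
Thus $h$ increases by at most $25t_+$ on $[s_+/3,s_+]$, and by at most $25(K+1)t_+$ on $[-s_+/3,s_+]$. The last interval contains $[-s_-,s_+]$, on which the increase is $t_-+t_+$. Hence $t_-/t_+\le25K+24\le K_1$.

It follows that $X(e)Z(e)=e/\nu(e)\ge e/K_1$, and likewise for $e'$. By monotonicity $X(e)Z(e')\ge\min\{e,e'\}/K_1$, which gives the first bound.

Let $\gamma_e$ be the arc between the two intersection points. Its width is $(1+\nu(e))X(e)$ and its height is $(1+\nu(e))Z(e)$. So its slope is $Z(e)/X(e)$, and its area lies in $[4e,4K_1e]$. The arcs $\gamma_e$ and $\gamma_{e'}$ are nested, and therefore
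$$\frac{ee'}{X(e)^2Z(e')^2}=\nu(e)\nu(e')\,\frac{\operatorname{slope}(\gamma_e)}{\operatorname{slope}(\gamma_{e'})}\le K_1^2\,\omega_{\varphi_j}(K_1\rho)\le K_1^3\,\omega_{\varphi_j}(\rho).\qquad\square$$

Let $\tau=\sqrt{2G}$ and $\mu_j=(G_j+G/n)/8$. Let $\mathcal E_j$ consist of the numbers $\mu_j,2\mu_j,4\mu_j,\dots$, up to and including the first one that is at least $G/(4\Lambda)$. The diagonal entries of $D$ are
$$d_j=\frac8\Lambda\max_{e\in\mathcal E_j}\frac e{X_j(e)^2}.\tag{6}$$

**Lemma 4.2.** *For $|c|\le\tau/\Lambda$ we have*
$$f_j(c/\sqrt{d_j})+g_j(c\sqrt{d_j})\le2\mu_j+\Lambda c^2/2 .$$

*Proof.* Any two elements of $\mathcal E_j$ have ratio at most $\rho=\max\{1,4n/\Lambda\}$. If the minimum in (4) is the first term, then $\Lambda\ge8K_1$ and $\Lambda^3\ge256K_1^2n$, so $K_1^2\rho\le\Lambda^2/64$. If it is the second term, then $\rho\le n/T$, and (1) gives $K_1^3\omega_{\varphi_j}(\rho)\le K_1^3T^2=\Lambda^2/64$. In both cases (6) and Lemma 4.1 yield
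$$\frac{8e}\Lambda\le d_jX_j(e)^2\quad\text{and}\quad\frac{8e}\Lambda\le\frac{Z_j(e)^2}{d_j}\qquad\text{for all }e\in\mathcal E_j .$$

Since $\Lambda c^2/8\le G/(4\Lambda)$, there is a least $e\in\mathcal E_j$ with $e\ge\Lambda c^2/8$. It satisfies $e\le\max\{\mu_j,\Lambda c^2/4\}$. By (5), each of the two terms in the lemma is at most $e$. □

For the rest of the section we multiply the first local coordinate vector by $D^{1/2}$ and the second by $D^{-1/2}$, and we keep the names $h_j$ and $\Phi$ for the transformed functions. Products $s_jt_j$ are unchanged, so Lemma 3.1 still applies. As $\sum_j\mu_j=G/4$, Lemma 4.2 becomes
$$\Phi(\mathbf c,\mathbf c)\le\frac32G+\frac\Lambda2\|\mathbf c\|^2\qquad\text{whenever }\|\mathbf c\|_\infty\le\tau/\Lambda.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $D^{1/2}\mathcal L^\perp$. Applying $\Pi$ to a vector takes one solve. A pair $(\boldsymbol\xi,\boldsymbol\eta)$ is feasible exactly when $\Pi\boldsymbol\xi=\boldsymbol\xi$ and $\Pi\boldsymbol\eta=\mathbf 0$.

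---

**Algorithm 1** Primal-dual algorithm with absorbed coordinates

**Input:** a feasible pair of inaccuracy $G>0$, taken as the origin of the scaled local coordinates

$\mathbf a:=\mathbf 0$, $\ \bar{\boldsymbol\xi}:=\mathbf 0$, $\ \bar{\boldsymbol\eta}:=\mathbf 0$, $\ H:=\emptyset$, $\ \ell:=0$

**repeat**

1. For each $j\notin H$ find $(s_j,t_j)$ with $t_j=h_j(s_j)$ and $s_j+t_j=a_j$.
2. Find $(s_j,t_j)$, $j\in H$, with $t_j=h_j(s_j)$, such that $\boldsymbol\xi:=\Pi(\mathbf s-\mathbf t)$ satisfies $\xi_j=s_j$ for all $j\in H$.
3. $\mathbf r:=\boldsymbol\xi-\mathbf s$, $\ \boldsymbol\eta:=\mathbf t+\mathbf r$.
4. Let $\lambda$ be the largest number in $[0,\min\{1,\Lambda-\ell\}]$ with $\|\mathbf a+\lambda\mathbf r\|_\infty\le\tau$.
5. $\mathbf a:=\mathbf a+\lambda\mathbf r$, $\ \ell:=\ell+\lambda$, $\ \bar{\boldsymbol\xi}:=\bar{\boldsymbol\xi}+\frac\lambda\Lambda\boldsymbol\xi$, $\ \bar{\boldsymbol\eta}:=\bar{\boldsymbol\eta}+\frac\lambda\Lambda\boldsymbol\eta$.
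6. $H:=\{j:|a_j|=\tau\}$.

**until** $\ell=\Lambda$

**Output:** $(\bar{\boldsymbol\xi}/2,\ \bar{\boldsymbol\eta}/2)$

---

**Remark 4.1.** Step 2 always has a solution. For each $j\notin H$, replace the $j$-th curve by the line of slope $1$ through $(s_j,t_j)$. Let $(\boldsymbol\xi,\boldsymbol\eta)$ solve the resulting problem (Theorem 3.2), and put $(s_j,t_j)=(\xi_j,\eta_j)$ for $j\in H$. Then $\mathbf s-\mathbf t=\boldsymbol\xi-\boldsymbol\eta$, so $\Pi(\mathbf s-\mathbf t)=\boldsymbol\xi$.

**Remark 4.2.** When $j$ enters $H$, we spend one solve on the $j$-th column of $\Pi$. Step 2 then takes two solves. The first applies $\Pi$ to the part of $\mathbf s-\mathbf t$ outside $H$, which leaves an explicit system of $|H|$ equations in $|H|$ unknowns. The second computes $\boldsymbol\xi$. We regard this small system, and the scalar equations in Step 1 and behind (6), as solved exactly.

**Theorem 4.3.** *Suppose that for each $j$ the curve $\varphi_j$ or its inverse is $K$-quasisymmetric. Then Algorithm 1 keeps $|H|\le\Lambda$, makes at most $5\Lambda+2$ solves, and returns a feasible pair of inaccuracy at most $\frac34G$. For $0<\epsilon\le1/2$, repeating it reaches inaccuracy at most $\epsilon G$ after*
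$$O\!\left(\min\left\{K+K^{2/3}n^{1/3},\ K^{3/2}\max_jT_{\varphi_j}(n)\right\}\log\frac1\epsilon\right)$$
*solves, which involve only $O(\log(1/\epsilon))$ different matrices $D$. The implied constants are absolute.*

*Proof.* In each iteration $\boldsymbol\eta=(\Pi-I)(\mathbf s-\mathbf t)$. So $(\boldsymbol\xi,\boldsymbol\eta)$ is feasible, and so is the output. The vector $\mathbf r$ vanishes on $H$. Hence $H$ never shrinks, $\lambda>0$, and $\mathbf r^T(\mathbf s+\mathbf t)=\mathbf r^T\mathbf a$. Consequently
$$0=\boldsymbol\xi^T\boldsymbol\eta=\mathbf s^T\mathbf t+\mathbf r^T\mathbf a+\|\mathbf r\|^2 .$$
Since $\lambda\le1$, this gives $\|\mathbf a+\lambda\mathbf r\|^2\le\|\mathbf a\|^2-2\lambda\,\mathbf s^T\mathbf t$. Summing over the iterations performed so far, and using Lemma 3.1(ii), we obtain
$$\|\mathbf a\|^2\le-2\sum_i\lambda_i(\mathbf s^{(i)})^T\mathbf t^{(i)}\le2G\Lambda.\tag{8}$$

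Each element of $H$ contributes $\tau^2=2G$ to $\|\mathbf a\|^2$, so $|H|\le\Lambda$. Every iteration but the last either has $\lambda=1$ or enlarges $H$. There are thus at most $2\Lambda+1$ iterations and at most $5\Lambda+2$ solves.

Let $\bar{\mathbf s}$ and $\bar{\mathbf t}$ be the averages of the $\mathbf s^{(i)}$ and the $\mathbf t^{(i)}$ with weights $\lambda_i/\Lambda$. Let $\mathbf c=\mathbf a/\Lambda$ at termination. Then
$$\bar{\boldsymbol\xi}=\bar{\mathbf s}+\mathbf c,\qquad\bar{\boldsymbol\eta}=\bar{\mathbf t}+\mathbf c,\qquad\|\mathbf c\|_\infty\le\tau/\Lambda .$$
By convexity, Lemma 3.1(i) and (8),
$$\Phi(\bar{\mathbf s},\bar{\mathbf t})\le\frac1\Lambda\sum_i\lambda_i(\mathbf s^{(i)})^T\mathbf t^{(i)}\le-\frac\Lambda2\|\mathbf c\|^2 .$$
Together with (7), this bounds the inaccuracy of the output:
$$\Phi(\bar{\boldsymbol\xi}/2,\bar{\boldsymbol\eta}/2)\le\frac12\Phi(\bar{\mathbf s},\bar{\mathbf t})+\frac12\Phi(\mathbf c,\mathbf c)\le\frac34G.\qquad\square$$

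## 5 Lower bounds

From now on all coordinates have the same curve $\varphi$, and the local coordinates are not scaled. We fix $\hat{\mathbf x}$ and $\hat{\mathbf z}$ in advance, answer the solves of a given method one by one, and choose $\mathcal L$ only at the end.

### 5.1 Answering a solve

**Definition 5.1** (Position). A *position* consists of subspaces $U,V\subseteq\mathbb R^n$ and vectors $\mathbf s,\mathbf t$ such that
$$U\perp V,\qquad\mathbf s\perp V,\qquad\mathbf t\perp U .$$

The subspaces $U$ and $V$ will be spanned by the first and the second components of the answers given so far. Every $\mathcal L$ with $V\subseteq\mathcal L\subseteq U^\perp$ is then consistent with all the answers. The vectors $\mathbf s$ and $\mathbf t$ certify that the method has not finished.

**Lemma 5.1.** *Let $N<m<n-N$. Suppose that a method stops with primal output $\mathbf x$ in a position where $\dim U,\dim V\le N$ and $\Phi(\mathbf s,\mathbf t)$ is defined. Then there is a consistent $\mathcal L$ of dimension $m$ for which either $\mathbf x$ is infeasible, or $\mathbf x'=\hat{\mathbf x}+\mathbf s$ is feasible and*
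$$\mathbf S(\mathbf x,\hat{\mathbf z})-\mathbf S(\mathbf x',\hat{\mathbf z})\ge-\Phi(\mathbf s,\mathbf t).$$

*Proof.* We have $\dim U<n-m<\dim V^\perp$. So the consistent subspaces $\mathcal L^\perp$ have intersection $U$. If $\mathbf x$ is feasible for all of them, then $\boldsymbol\xi=\mathbf x-\hat{\mathbf x}\in U$. In that case choose $\mathcal L^\perp$ between $U+\mathbb R\mathbf s$ and $V^\perp$. By Lemma 3.1(i),
$$\Phi(\boldsymbol\xi,\mathbf 0)-\Phi(\mathbf s,\mathbf 0)=\Phi(\boldsymbol\xi,\mathbf t)-\Phi(\mathbf s,\mathbf t)\ge\boldsymbol\xi^T\mathbf t-\Phi(\mathbf s,\mathbf t)=-\Phi(\mathbf s,\mathbf t).\qquad\square$$

The next lemma shows that any solve can be answered, provided that $\mathbf s$ and $\mathbf t$ are moved far enough.

**Lemma 5.2.** *Let $(U,V,\mathbf s,\mathbf t)$ be a position with $\dim U+\dim V+2<n$, and let $(D,\mathbf b)$ be the input of a solve. Suppose that $\Delta\mathbf s$ and $\Delta\mathbf t$ have disjoint supports and satisfy*
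$$\Delta\mathbf s\perp DU,\ V,\ D\mathbf s,\ \mathbf t,\ \mathbf b,\qquad\Delta\mathbf t\perp U,\ D^{-1}V,\ \mathbf s,\ D^{-1}\mathbf t,\ D^{-1}\mathbf b,\tag{9}$$
$$\|D^{1/2}\Delta\mathbf s\|\cdot\|D^{-1/2}\Delta\mathbf t\|\ge2|\mathbf s^T\mathbf t|.\tag{10}$$
*Then there are $\boldsymbol\xi,\boldsymbol\eta$ with $D\boldsymbol\xi+\boldsymbol\eta=\mathbf b$ such that*
$$(U+\mathbb R\boldsymbol\xi,\ V+\mathbb R\boldsymbol\eta,\ \mathbf s+\Delta\mathbf s,\ \mathbf t+\Delta\mathbf t)$$
*is a position. The inner product $\mathbf s^T\mathbf t$ is unchanged.*

*Proof.* Multiply $U,\mathbf s,\Delta\mathbf s$ by $D^{1/2}$ and $V,\mathbf t,\Delta\mathbf t,\mathbf b$ by $D^{-1/2}$. This reduces the lemma to the case $D=I$. Now $\Delta\mathbf s$ and $\Delta\mathbf t$ are orthogonal to each other and to $U,V,\mathbf s,\mathbf t,\mathbf b$, which proves the last statement.

For $\mathbf u\in U+\alpha\mathbf s$ and $\mathbf v\in V+\beta\mathbf t$ we have $\mathbf u^T\mathbf v=\alpha\beta\,\mathbf s^T\mathbf t$. Hence (10) gives
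$$\|\mathbf u-\mathbf v\|^2\le\|\mathbf u+\mathbf v\|^2+\alpha^2\|\Delta\mathbf s\|^2+\beta^2\|\Delta\mathbf t\|^2=\|\mathbf u+\alpha\Delta\mathbf s+\mathbf v+\beta\Delta\mathbf t\|^2 .$$
Let $U'=U+\mathbb R(\mathbf s+\Delta\mathbf s)$ and $V'=V+\mathbb R(\mathbf t+\Delta\mathbf t)$. Since $\mathbf b\perp\Delta\mathbf s,\Delta\mathbf t$, it follows that
$$|\mathbf b^T(\mathbf u'-\mathbf v')|\le\|\mathbf b\|\,\|\mathbf u'+\mathbf v'\|\qquad(\mathbf u'\in U',\ \mathbf v'\in V').$$

So $\mathbf u'+\mathbf v'\mapsto\mathbf b^T(\mathbf u'-\mathbf v')$ is a well-defined linear functional on $U'+V'$, of norm at most $\|\mathbf b\|$. As $U'+V'\ne\mathbb R^n$, it is represented by a vector $\mathbf w$ with $\|\mathbf w\|=\|\mathbf b\|$. Put $\boldsymbol\xi=(\mathbf b+\mathbf w)/2$ and $\boldsymbol\eta=(\mathbf b-\mathbf w)/2$. Then $\boldsymbol\xi\perp V'$, $\boldsymbol\eta\perp U'$ and $\boldsymbol\xi\perp\boldsymbol\eta$. □

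### 5.2 Quasisymmetric curves

We must satisfy (10) many times while keeping $\Phi(\mathbf s,\mathbf t)$ negative. One of the two moves will be spread over many coordinates and the other concentrated on a few, so that they meet very different slopes of the curve. The spread move is a vertex of a section of the cube, as in [4]. The concentrated move comes from the following form of the reweighting lemma of Cohen et al. [12].

**Lemma 5.3.** *Let $\mathcal M\subseteq\mathbb R^g$ be given by at most $L$ homogeneous linear equations, and let $\lambda>L/g$. Then there are a standard unit vector $\mathbf e_j$ and a vector $\mathbf w$ with*
$$\mathbf e_j-\mathbf w\in\mathcal M,\qquad\|\mathbf w\|_\infty\le\lambda,\qquad\|\mathbf w\|^2\le\lambda .$$

*Proof.* Let $\mathbf c_1,\dots,\mathbf c_g$ be the columns of the system. For $\epsilon>0$ put $M=\epsilon I+\sum_ie^{-y_i}\mathbf c_i\mathbf c_i^T$. The function $\ln\det M+\lambda\sum_iy_i$ is coercive on $\mathbf y\ge\mathbf 0$, so it has a minimizer there.

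At the minimizer the numbers $\sigma_i=e^{-y_i}\mathbf c_i^TM^{-1}\mathbf c_i$ are at most $\lambda$, with equality whenever $y_i>0$. Their sum is at most $L<\lambda g$, so $y_j=0$ for some $j$. Put $w_i=e^{-y_i}\mathbf c_i^TM^{-1}\mathbf c_j$. Then
$$|w_i|\le\sqrt{\sigma_i\sigma_j}\le\lambda,\qquad\|\mathbf w\|^2\le\sum_ie^{-y_i}(\mathbf c_i^TM^{-1}\mathbf c_j)^2\le\sigma_j\le\lambda .$$
Finally, $\mathbf c_j-\sum_iw_i\mathbf c_i=\epsilon M^{-1}\mathbf c_j$ has squared norm at most $\epsilon\lambda$. Let $\epsilon\to0$ along a sequence on which $j$ is constant and $\mathbf w$ converges. □

**Theorem 5.4.** *Let $\varphi$ and $\psi$ both be $K$-quasisymmetric, with $\varphi(0)=0$ and $\varphi(1)=-1$. Suppose that the arc over $[0,1]$ lies in an arc whose area is at most $n/T$ and whose slope is $T^2/2$ or $2/T^2$. Let*
$$1\le N\le\frac T{(120K)^2},\qquad N<m<n-N,\qquad\hat{\mathbf x}=\hat{\mathbf z}=-\mathbf 1 .$$
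*Then $G\le4Kn$. For every method that makes at most $N$ solves, there is an $\mathcal L$ of dimension $m$ for which either its output $\mathbf x$ is infeasible, or some feasible $\mathbf x'$ satisfies*
$$\mathbf S(\mathbf x,\hat{\mathbf z})\ge\mathbf S(\mathbf x',\hat{\mathbf z})+\frac n2,\qquad\mathbf 1^T\mathbf x'=0,\qquad-\sum_j\int_0^{x'_j}\varphi\le\frac n2 .\tag{11}$$

*Proof.* We have $\psi(-1)=1$ and $\varphi(-1)\le K$, so $G_j\le2(1+K)\le4K$.

Let the larger arc have width $W\ge1$ and height $Y\ge1$. We treat the case $Y/W=T^2/2$. In the other case, the spread and the concentrated move below are assigned to the opposite vectors, and $W$ and $Y$ change places. Put
$$\delta=\frac1{6K},\qquad k=\left\lceil\frac{nT}{Y^2}\right\rceil,\qquad\lambda=\frac{48Nk}n .$$
The hypotheses give $N\le\delta^2T/400$, $T\ge14400$, $Y\ge T^2/2$ and $Y^2\le nT/2$. Consequently $n\ge T^3/2$ and
$$nT\le kY^2\le2nT,\qquad Nk\le\frac{8nN}{T^3}\le\delta^2n,\tag{12}$$
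$$Y\lambda\le\frac{192N}T\le\frac12,\qquad kY^2\lambda\le\frac{768nN}{T^2}\le\frac{\delta^2n}N.\tag{13}$$

*The invariant.* After $i$ answers we have a position with $\mathbf s^T\mathbf t=-n$ and
$$\mathbf s=\mathbf 1+\mathbf u,\qquad\mathbf t=-\mathbf 1+Y\boldsymbol\chi+\mathbf v .$$
Here $\boldsymbol\chi\in\{0,1,-1\}^n$ has at most $ik$ nonzero entries, and
$$\mathbf 1^T\mathbf u=\mathbf 1^T(Y\boldsymbol\chi+\mathbf v)=0,\qquad\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le1,\qquad\|\mathbf u\|^2,\|\mathbf v\|^2\le\frac iN\delta^2n .$$
Initially $U$, $V$, $\mathbf u$, $\mathbf v$ and $\boldsymbol\chi$ are zero.

Let $i<N$ and let $(D,\mathbf b)$ be the next input. Call an index $j$ *free* if $\chi_j=0$ and $|u_j|,|v_j|\le1/2$. At most $9\delta^2n\le n/4$ indices are not free. Split the free indices into sets $F_+$ and $F_-$, each of size at least $n/3$, so that no diagonal entry of $D$ on $F_+$ is smaller than one on $F_-$.

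We take $\Delta\mathbf s$ supported on $F_+$ and $\Delta\mathbf t$ supported on $F_-$. We require (9), and also orthogonality of both vectors to $\mathbf 1$. This imposes at most $4N$ equations on each vector.

*The spread move.* Intersect the cube $[-1,1]^{F_+}$ with the equations for $\Delta\mathbf s$, and let $\mathbf w$ be a vertex of the intersection. At least $n/3-4N\ge n/4$ of its entries are $\pm1$. Put $\Delta\mathbf s=\pm\delta\mathbf w/\sqrt N$, with the sign chosen so that $\mathbf u^T\Delta\mathbf s\le0$. Then
$$\frac{\delta^2n}{4N}\le\|\Delta\mathbf s\|^2\le\frac{\delta^2n}N ,$$
and $\mathbf u+\Delta\mathbf s$ satisfies the bounds for step $i+1$.

*The concentrated move.* Divide $F_-$ into $k$ groups, each of size at least $n/(6k)$. In each group apply Lemma 5.3 to the equations for $\Delta\mathbf t$. Adding the results gives a solution $\boldsymbol\chi'-\mathbf w'$ of these equations. Here $\boldsymbol\chi'$ is the indicator vector of $k$ free indices, $\|\mathbf w'\|_\infty\le\lambda$ and $\|\mathbf w'\|^2\le k\lambda$.

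Put $\Delta\mathbf t=\pm Y(\boldsymbol\chi'-\mathbf w')$. Thus $\pm\boldsymbol\chi'$ is added to $\boldsymbol\chi$ and $\mp Y\mathbf w'$ to $\mathbf v$. Choose the sign so that the latter increment has a nonpositive inner product with $\mathbf v$. By (13), the bounds on $\mathbf v$ hold for step $i+1$. Also $\|\Delta\mathbf t\|^2\ge kY^2(1-\lambda)^2\ge nT/4$.

By the choice of $F_+$ and $F_-$,
$$\|D^{1/2}\Delta\mathbf s\|^2\|D^{-1/2}\Delta\mathbf t\|^2\ge\|\Delta\mathbf s\|^2\|\Delta\mathbf t\|^2\ge\frac{\delta^2Tn^2}{16N}\ge4n^2 .$$
So Lemma 5.2 supplies an answer, and the invariant is preserved.

*The final position.* Put $\kappa=-\varphi$. Then $h_j(1+u)=-1+\kappa(u)$, and $\Phi(\mathbf 1,-\mathbf 1)=-n$. The linear terms of the expansion at this point vanish by the invariant, so
$$\Phi(\mathbf s,\mathbf t)=-n+\sum_j\int_0^{u_j}\kappa+\sum_j\int_0^{Y\chi_j+v_j}\kappa^{-1}.$$
All these integrals are nonnegative. On $[-1,1]$ both $|\kappa|$ and $|\kappa^{-1}|$ are at most $K$. The first sum and the terms of the second sum with $\chi_j=0$ therefore contribute at most
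$$K(\|\mathbf u\|_1+\|\mathbf v\|_1)\le2K\delta n=n/3 .$$

The function $\kappa^{-1}$ increases by $W$ on an interval of length $Y$ containing $0$. By quasisymmetry, $|\kappa^{-1}|\le(1+K+K^2)W\le3K^2W$ on $[-2Y,2Y]$. By (12), the remaining terms contribute at most
$$Nk\cdot6K^2WY\le\frac{24K^2nN}T\le\frac n{600}.$$

The integrals thus sum to less than $n/2$, and $\Phi(\mathbf s,\mathbf t)\le-n/2$. Lemma 5.1 gives (11) with $\mathbf x'=\mathbf u$. □

### 5.3 Curves that are not quasisymmetric

Such a curve contains, after normalization, an arbitrarily good copy of the complementarity corner of linear programming.

**Lemma 5.5.** *If $\varphi$ is not quasisymmetric, then for every $\epsilon>0$ it has a normalization for which $\varphi(1)$ and $\psi(1)$ are defined and*
$$\varphi(0)=0,\qquad\varphi(1)\ge-\epsilon,\qquad\psi(1)\ge-\epsilon .$$

*Proof.* Let $M=\lceil1/\epsilon\rceil$ and $\rho=1+2/\epsilon$. Some two adjacent arcs of equal width have height ratio greater than $\rho^M$. So we can normalize to have $\varphi(0)=0$, $\varphi(1)=-1$ and $\varphi(-1)>\rho^M$.

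The points $u_i=\psi(\rho^i)$, $0\le i\le M$, decrease and lie in $[-1,0]$. Hence $u_i-u_{i+1}\le\epsilon$ for some $i<M$. The curve
$$u\mapsto\frac{\varphi(u_i+u)-\rho^i}{\rho^{i+1}-\rho^i}$$
vanishes at $0$ and equals $1$ at $u_{i+1}-u_i\ge-\epsilon$. Its value at $1$ is at least $-2/(\rho-1)=-\epsilon$. □

**Theorem 5.6.** *Let $\varphi$ be a curve that is not quasisymmetric, and let $0\le N\le n/240$ and $N<m<n-N$. There is a starting pair from which no method with at most $N$ solves halves the inaccuracy for every $\mathcal L$ of dimension $m$.*

*Proof.* Put $R=(2n)^N$, $\beta=R^{-2}$ and $\epsilon=\beta^2/(8n)$. Normalize $\varphi$ by Lemma 5.5 and take $\hat{\mathbf x}=\hat{\mathbf z}=\beta\mathbf e_1$. Then
$$G=\beta^2-\int_0^\beta\varphi-\int_0^\beta\psi\le\beta^2+2\epsilon\le\frac98\beta^2 .$$

After $i$ answers we keep a position in which $\mathbf s$ has the sign pattern $(-,+,\dots,+)$ and
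$$s_jt_j=-1,\qquad|s_j|,|t_j|\le(2n)^i\qquad\text{for all }j.$$
We start with $\mathbf s=-\mathbf t=(-1,1,\dots,1)^T$.

*The move.* Given $(D,\mathbf b)$, order the indices by $d_js_j^2$. Let $F_+$ contain the $\lfloor n/2\rfloor$ largest and $F_-$ the $\lfloor n/2\rfloor$ smallest of them. Write $\Delta s_j=s_jw_j$ with $\mathbf w$ supported on $F_+$.

Condition (9) imposes at most $3N$ equations on $\mathbf w$, and $\Delta\mathbf s\perp\mathbf t$ reads $\sum_jw_j=0$. With the inequalities $w_j\ge-1/2$ they define a nonempty polytope. Let $\mathbf w$ be one of its vertices. At most $3N$ of the numbers $w_j+1/2$, $j\in F_+$, are nonzero, and their sum is $|F_+|/2$. Therefore
$$\|\mathbf w\|^2=\sum_{j\in F_+}\left(w_j+\tfrac12\right)^2-\frac{|F_+|}4\ge\frac{n^2}{108N}-\frac n8\ge2n .$$

Choose $\Delta t_j=t_jw'_j$ on $F_-$ in the same way. As $t_j^2/d_j=1/(d_js_j^2)$, the left side of (10) is at least $\|\mathbf w\|\|\mathbf w'\|\ge2n$. Lemma 5.2 gives an answer and a position $(U,V,\mathbf s',\mathbf t')$ with the same sign patterns, in which
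$$(\mathbf s')^T\mathbf t'=-n,\qquad|s'_j|\ge|s_j|/2,\qquad|t'_j|\ge|t_j|/2 .$$

*Recentering.* Consider the vectors $\mathbf y\in\mathbf s'+U$ with the prescribed sign pattern. Since $\mathbf t'\perp U$, they satisfy $\sum_j|t'_j||y_j|=n$. So $\sum_j\ln|y_j|$ has a maximizer $\mathbf s''$ among them. Put $t''_j=-1/s''_j$. Optimality gives $\mathbf t''\perp U$, and $\mathbf s''\perp V$ holds as well, so we again have a position. Moreover,
$$\sum_j|t'_j||s''_j|=\sum_j|t''_j||s'_j|=n .$$
Hence $|s''_j|\le2n|s_j|$ and $|t''_j|\le2n|t_j|$, which restores the invariant.

*The final position.* When the method stops, all $|s_j|$ and $|t_j|$ lie in $[1/R,R]$. Multiply $\mathbf s$ and $\mathbf t$ by positive numbers so that $s_1=-\beta$ and $t_1=\beta$. This is still a position, and $(s_1,t_1)$ lies on the graph of $h_1$.

For $j\ge2$ we have $G_j=0$, $s_j\in[0,1]$ and $t_j\in[-1,0]$, so $f_j(s_j),g_j(t_j)\le\epsilon$. Thus
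$$-\Phi(\mathbf s,\mathbf t)\ge\beta^2-2n\epsilon=\frac34\beta^2>\frac G2 .$$
Lemmas 5.1 and 3.1(iii) complete the proof. □

### 5.4 Proof of the classification theorem

*Proof of Theorem 3.3.* The $n$ solves with inputs $(I,\mathbf e_j)$ determine $\mathcal L$, so $N_\varphi(n)\le n$ for every curve. Theorem 5.6 with $N=\lfloor n/240\rfloor$ and $m=\lfloor n/2\rfloor$ then gives (ii).

In (i), three runs of Algorithm 1 halve the inaccuracy, which proves the upper bound. For the lower bound, use Lemma 2.1 to enlarge $K$ so that it serves both $\varphi$ and $\psi$. Put $T=T_\varphi(n)$ and $N=\lfloor T/(120K)^2\rfloor$. If $0<m<n$, a method without solves can only return its starting pair. So $N_\varphi(n)\ge1$, which settles the case $N=0$.

Let $N\ge1$. By (1) there are nested arcs with area ratio at most $n/T$ whose slopes differ by a factor greater than $T^2/2$. Shrink the larger arc until the factor equals $T^2/2$, and normalize so that the smaller arc joins $(0,0)$ to $(1,-1)$. Theorem 5.4 now applies with $m=\lfloor n/2\rfloor$. By Lemma 3.1(iii), $N$ solves cannot guarantee an inaccuracy below $n/2$. On the other hand, $\lceil\log_2(16K)\rceil$ halvings reduce $G\le4Kn$ to at most $n/4$. Therefore
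$$\lceil\log_2(16K)\rceil\,N_\varphi(n)\ge N+1\ge\frac T{(120K)^2}.$$
The statement about the exponent follows from (1) and Lemma 2.1. □

**Remark 5.1.** The lower bounds remain valid, with $N/2$ operations in place of $N$ solves, if a method may also request $A\mathbf x$, $A^T\mathbf y$ and $(AD^{-1}A^T)^{-1}\mathbf y$. In particular it may read rows of $A$. To see this, take $A$ with orthonormal rows, and define it gradually as an isometry from $V$ into $\mathbb R^m$.

- $A\mathbf x$ equals $A\boldsymbol\eta$, where $\boldsymbol\eta$ comes from the solve $(I,\mathbf x)$.
- To answer $A^T\mathbf y$ when $\mathbf y\notin A(V)$, add to $V$ a unit vector orthogonal to $U$, $V$ and $\mathbf s$. Map it to the normalized component of $\mathbf y$ orthogonal to $A(V)$. This preserves the position.
- $(AD^{-1}A^T)^{-1}\mathbf y$ equals $A\boldsymbol\eta$, where $\boldsymbol\eta$ comes from the solve $(D,DA^T\mathbf y)$.

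## 6 Special divergence functions

The following observation gives explicit quasisymmetry constants.

**Remark 6.1.** Let $w=-\varphi'$ be even and nonincreasing in $|u|$. Suppose that $uw(u)$ is nondecreasing for $u>0$ and that $\int_0^Lw\le BLw(L)$ for all $L>0$. Then $\varphi$ is $8B$-quasisymmetric. Indeed, take two adjacent intervals of length $\ell$, and let $L$ be the largest value of $|u|$ on them. If $L\ge4\ell$, then $w$ varies on them by a factor of at most $2$. Otherwise both heights lie between $Lw(L)/4$ and $2BLw(L)$.

### 6.1 Power functions

For $1<p<\infty$ let $\varphi(u)=-\operatorname{sgn}(u)|u|^{p-1}$. Up to an additive constant, the primal objective is $\frac1p\|\mathbf x\|_p^p+\hat{\mathbf z}^T\mathbf x$. Remark 6.1 applies to $\varphi$ if $p\le2$ and to $\psi$ if $p\ge2$, with $B=\max\{p-1,1/(p-1)\}$.

The slope of an arc is comparable to $L^{p-2}$, where $L$ is the largest value of $|u|$ on it. If $L$ grows by a factor $r$ when the arc is enlarged, the width grows by a factor of at least $\max\{1,(r-1)/2\}\ge r/3$. The area then grows by a factor of order at least $r^p$. Together with the arcs over $[0,1]$ and $[0,r]$, this shows that $\omega_\varphi(\rho)$ has order $\rho^{|p-2|/p}$. The constants are uniform for $p$ in compact subsets of $(1,\infty)$. Theorem 3.3 gives
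$$N_\varphi(n)=\Theta_p\!\left(n^{\frac{|p-2|}{2p+|p-2|}}\right),$$
so every exponent in $[0,1/3)$ occurs. Theorem 4.3 also handles different powers at the same time.

**Corollary 6.1.** *Let $q\ge2$, and let $\varphi_j(u)=-c_j\operatorname{sgn}(u)|u|^{p_j-1}$ with arbitrary $c_j>0$ and $q/(q-1)\le p_j\le q$. For $0<\epsilon\le1/2$, inaccuracy at most $\epsilon G$ is reached in*
$$O_q\!\left(n^{\frac{q-2}{3q-2}}\log\frac1\epsilon\right)$$
*solves. The number of solves is also $O((q+q^{2/3}n^{1/3})\log(1/\epsilon))$, with an absolute constant.*

The lower bound needs neither the linear term nor a dual output.

**Corollary 6.2.** *Let $1<p<\infty$, $p\ne2$. Suppose that a deterministic method, given $\hat{\mathbf x}$ and accessing $\mathcal L$ only through solves, always returns $\mathbf x\in\hat{\mathbf x}+\mathcal L^\perp$, with $\|\mathbf x\|_p^p$ less than $4/3$ times the minimum whenever the minimum is positive. Then in the worst case it makes*
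$$\Omega_p\!\left(n^{\frac{|p-2|}{2p+|p-2|}}\right)$$
*solves.*

*Proof.* Let $\theta=|p-2|/p$ and $T=n^{\theta/(2+\theta)}$, with $n$ large. Choose $r$ with $r^{|p-2|}=T^2/2$. The arc over $[0,r]$ has area $r^p\le T^{2/\theta}=n/T$, so Theorem 5.4 applies. Up to a constant, its primal objective is $F(\mathbf x)=\frac1p\|\mathbf x\|_p^p-\mathbf 1^T\mathbf x$.

Add one variable and the equation $x_0=n^{1/p}(1-\mathbf 1^T\mathbf x/n)$, and put
$$\tilde F(\mathbf x)=\frac1p\left(|x_0|^p+\|\mathbf x\|_p^p\right).$$
By convexity $\tilde F\ge F+n/p$, with equality when $\mathbf 1^T\mathbf x=0$. Thus (11) gives $\tilde F(\mathbf x)\ge\tilde F(\mathbf x')+n/2$ and $\tilde F(\mathbf x')\le3n/2$. Hence $\tilde F(\mathbf x)\ge\frac43\min\tilde F$, and this minimum is positive.

A solve for the enlarged system minimizes over $\mathcal L^\perp$ a quadratic function whose matrix is $D$ plus a multiple of $\mathbf 1\mathbf 1^T$. Its answer is a computable linear combination of the answers to two solves for $\mathcal L$, one of which has right-hand side $\mathbf 1$. So in dimension $n+1$ the method needs more than $\frac12\lfloor T/(120K)^2\rfloor$ solves, where $K$ depends only on $p$. □

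### 6.2 Divergences on the positive half-line

The curves of the I-divergence, the Itakura–Saito divergence and Csiszár's $\alpha$-divergence, as listed in [21], are defined only on $(0,\infty)$. The same holds for the example $\varphi(u)=\ln(1+u^{-2})$ studied there. By Lemma 2.1 none of them is quasisymmetric, so $N_\varphi(n)=\Theta(n)$. In our model, a sublinear bound for these functions must therefore depend on the data.

**Example 6.1.** Let $\varphi(u)=-\ln u-1$, and suppose that the optimal $\mathbf x$ is known to lie in $[\alpha,\beta]^n$, where $0<\alpha<\beta$. Let $\tilde\varphi$ agree with $\varphi$ on $[\alpha,\beta]$ and satisfy
$$-\tilde\varphi'(u)=\frac1{\min\{\beta,\max\{\alpha,|u|\}\}}\qquad(u\in\mathbb R).$$
The problem with the curve $\tilde\varphi$ has the same solution. Remark 6.1 applies with $B=1+\ln(\beta/\alpha)$. Hence the inaccuracy with respect to $\tilde\varphi$ is halved in $O(B+B^{2/3}n^{1/3})$ solves. Bounds of this type for quasi-self-concordant losses were obtained by other methods in [2].

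## 7 Conclusions, further research

We determined, for every curve and up to factors independent of $n$, how many weighted least squares problems a deterministic method needs to halve the inaccuracy of a Young programming problem. Quasisymmetry is exactly the condition under which a sublinear bound holds for all data. When it holds, the order of the bound is the solution of $T^2=\omega_\varphi(n/T)$, and Algorithm 1 attains it. No curve has a complexity exponent in $[1/3,1)$.

The results count solves only. We have not analyzed rounding errors or the arithmetic cost of the small nonlinear systems in Algorithm 1. The lower bounds concern reduction of the error by a constant factor, so the optimal dependence on $\log(1/\epsilon)$ remains open. They also do not cover randomized methods, or methods that are given leverage scores, and they are therefore compatible with the rank-dependent bounds of [17] and [14]. It would be interesting to know whether randomization changes the exponent when $m$ and $n-m$ are both proportional to $n$.
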